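# On the Saturation Effect of Kernel Ridge Regression under Arbitrary Tuning and Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) saturates: past a certain smoothness of the regression function, its convergence rate stops improving. The known saturation theorem concerns the noise-averaged error at a regularization parameter fixed in advance. We prove that saturation holds almost surely for the realized error, simultaneously for all real regularization parameters, and we find the exact constant. The kernel need not be continuous or bounded, and the lower bound needs no source condition. Under stronger but standard assumptions, we show that convex aggregation of KRR estimators does not even improve the constant. The best linear combination of $m$ of them saturates at the rate $n^{-2m/(2m+\beta)}$, again with an exact constant.

## 1 Introduction

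Let $(x_i,y_i)$, $i\ge1$, be independent copies of a pair $(x,y)\in\mathcal X\times\mathbb R$, and let $\mu$ be the law of $x$. From the first $n$ pairs we wish to estimate $f^*(x)=\mathbb E[y\mid x]$ with a small generalization error
$$\mathcal L(f)=\|f-f^*\|_{L^2(\mu)}^2 .$$
For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, the KRR estimator is
$$\hat f_\lambda(x)=\mathbb K(x,X)\big(\mathbb K(X,X)+n\lambda I\big)^{-1}\mathbf y .$$

Suppose the eigenvalues of the kernel decay like $i^{-1/\beta}$. The minimax rate for functions of smoothness $\alpha\ge1$ is then $n^{-\alpha/(\alpha+\beta)}$ (Blanchard & Mücke, 2018). Li, Zhang & Lin (2023a) proved that for $\alpha\ge 2$ and any deterministic sequence $\lambda(n)\to0$, the conditional expectation of $\mathcal L(\hat f_\lambda)$ given the inputs is at least of order $n^{-2/(2+\beta)}$.

In practice $\lambda$ is chosen from the responses, for instance by cross-validation or marginal likelihood, and several fits are often combined. The resulting estimator is nonlinear in $\mathbf y$, so that theorem does not apply. We show that saturation persists even for an oracle who sees both the sample and $f^*$. For homoscedastic noise and eigenvalues asymptotic to a power law, our first result gives
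$$n^{\frac2{2+\beta}}\inf_{\lambda}\mathcal L(\hat f_\lambda)\ \xrightarrow{\ \mathbb P\ }\ \Gamma_1\,\|f^*\|_{[\mathcal H]^2}^{\frac{2\beta}{2+\beta}}\in[0,\infty]. \tag{1}$$
The constant $\Gamma_1$ is explicit, and the infimum includes zero and negative parameters. We then determine the corresponding limits for convex and linear combinations of KRR estimators.

### 1.1 Related work

Meunier et al. (2024) extended the theorem of Li, Zhang & Lin (2023a) to vector-valued responses and corrected parts of its proof. Li, Zhang & Lin (2023b) found the order of the learning curve under an embedding condition. Li, Gan, Shi & Lin (2024) obtained the conditional risk of analytic spectral algorithms up to a factor $1+o_{\mathbb P}(1)$, including higher-order saturation, under a uniform bound on sums of squared eigenfunctions. Our benchmark (3) is the leading part of their formula for iterated ridge regression. Lecué, Li & Shang (2025) prove matching bounds on the realized error of spectral methods. All these results concern a parameter fixed in advance. Saturation has also been studied without noise (Long, Peng & Wu, 2024) and in large dimensions (Lu et al., 2026).

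For the in-sample error, uniformity in $\lambda$ is classical (K.-C. Li, 1986); see Bellec & Yang (2020) for aggregation. For the out-of-sample error, Misiakiewicz & Saeed (2024) obtain guarantees uniform over $[0,\lambda_{\max}]$. They assume concentration of the leading eigenfunctions and of the remaining part of the kernel matrix. We make no assumption of this kind. Negative parameters deserve attention because they can be optimal in high dimensions (Kobak, Lomond & Sanchez, 2020).

In deterministic inverse problems, saturation and converse theorems hold for arbitrary parameter choice rules, but against worst-case noise (Engl, Hanke & Neubauer, 1996; Neubauer, 1997). Signed combinations of ridge estimators reduce the bias by Richardson extrapolation (Bach, 2020). Kindermann & Zellinger (2023) and Kindermann (2026) analyze them as rational Krylov methods. Theorem 3.5 shows how much any such combination can achieve.

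Our proofs borrow three ideas. Monotonicity of the variance in $\lambda$ is used by Li, Zhang & Lin (2023a). Bounding $\lambda$ through the normal equation is the classical argument for Tikhonov saturation. Counting sign patterns of polynomials is a standard way to control parametrized classes (Goldberg & Jerrum, 1995).

**Notation.** We write $X=(x_1,\dots,x_n)$, $k_x=k(x,\cdot)$, $\epsilon=y-f^*(x)$ and $L^2=L^2(\mu)$. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. For a polynomial $r$, $\|r\|$ is the sum of the absolute values of its coefficients. Throughout,
$$\delta_n=\sqrt{(\ln n)/n},\qquad \tau_n=(\ln n)/n .$$

## 2 Brief review of the saturation effect

### 2.1 Regression over a reproducing kernel Hilbert space

Let $\mathcal X$ be a measurable space. Let $k$ be a measurable kernel with separable RKHS $\mathcal H$ and $\mathbb E\,k(x,x)<\infty$. Denote the inclusion by $S:\mathcal H\to L^2$, and put
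$$T=S^*S=\mathbb E\,k_x\otimes k_x,\qquad T_X=\frac1n\sum_{i=1}^nk_{x_i}\otimes k_{x_i},\qquad g_Z=\frac1n\sum_{i=1}^ny_ik_{x_i}.$$
We assume that $T$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The eigenfunctions $e_i\in\mathcal H$ are taken orthonormal in $L^2$. With $a_i=\langle f^*,e_i\rangle_{L^2}$, set
$$\|f^*\|_{[\mathcal H]^\alpha}^2=\sum_i\lambda_i^{-\alpha}a_i^2$$
if $f^*$ lies in the closed span of the $e_i$ in $L^2$, and $\|f^*\|_{[\mathcal H]^\alpha}=\infty$ otherwise. We write $f^*\in[\mathcal H]^\alpha$ when this norm is finite.

Since $g_Z\in\operatorname{Ran}T_X$, inversion on $\operatorname{Ran}T_X$ defines
$$\hat f_\lambda=(T_X+\lambda)^{-1}g_Z,\qquad \lambda\in\Lambda_n:=\{\lambda\in\mathbb R:\ -\lambda\text{ is not a positive eigenvalue of }T_X\}.\tag{2}$$
The value $\lambda=0$ gives the minimum-norm least squares estimator.

We use three increasingly strong conditions on the eigenvalues.

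**(A₀)** The decay is slower than exponential: $\lambda_i^{1/i}\to1$.

**(A)** $c_1i^{-1/\beta}\le\lambda_i\le c_2i^{-1/\beta}$ for some $c_1,c_2>0$ and $\beta\in(0,1)$.

**(A₊)** $i^{1/\beta}\lambda_i\to c_*$ for some $c_*>0$ and $\beta\in(0,1)$.

### 2.2 The saturation effect

**Proposition 2.1** (Li, Zhang & Lin, 2023a, Theorem 3.1). *Let $k$ be Hölder continuous on a compact subset of $\mathbb R^d$, and assume (A). Let $\mathbb E[\epsilon^2\mid x]\ge\sigma^2>0$ and $0\ne f^*\in[\mathcal H]^\alpha$ with $\alpha\ge2$. For each deterministic sequence $\lambda(n)\to0$ of positive parameters,*
$$\mathbb E[\mathcal L(\hat f_{\lambda(n)})\mid X]=\Omega_{\mathbb P}(n^{-2/(2+\beta)}).$$

To keep track of constants, define for integers $m\ge1$ and $B\in(0,\infty)$
$$\chi_{m,\lambda}(t)=1-(1+t/\lambda)^{-m},\qquad \mathcal V_m(\lambda)=\sum_i\chi_{m,\lambda}(\lambda_i)^2,$$
$$R_{m,n}(B)=\inf_{\lambda>0}\Big\{B^2\lambda^{2m}+\frac{\sigma^2}n\mathcal V_m(\lambda)\Big\}.\tag{3}$$
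By Lemma A.1, $R_{m,n}(B)\asymp n^{-2m/(2m+\beta)}$ under (A). Under (A₊),
$$R_{m,n}(B)\sim\Gamma_mB^{\frac{2\beta}{2m+\beta}}n^{-\frac{2m}{2m+\beta}},\qquad \Gamma_m=(2m+\beta)\,\beta^{-\frac\beta{2m+\beta}}\Big(\frac{\sigma^2c_*^\beta I_m}{2m}\Big)^{\frac{2m}{2m+\beta}},\tag{4}$$
where $I_m=\beta\int_0^\infty\chi_{m,1}(s)^2s^{-\beta-1}ds$. In particular $I_1=\pi\beta(1-\beta)/\sin(\pi\beta)$.

## 3 Main Results

**Assumption 1 (Moments).** $\mathbb E\,k(x,x)^2<\infty$ and $\mathbb E[y^2(1+k(x,x))]<\infty$.

**Assumption 2 (Noise).**

(a) $\mathbb E[\epsilon^2\mid x]\ge\sigma^2>0$ almost surely.

(b) $\omega(M):=\operatorname{ess\,sup}_x\mathbb E[\epsilon^2\mathbf 1_{\{|\epsilon|>M\}}\mid x]\to0$ as $M\to\infty$.

We call the noise *homoscedastic* if equality holds in (a). Part (b) holds for every finite-variance noise independent of $x$. It also holds whenever a conditional moment of order greater than two is bounded.

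**Theorem 3.1 (Saturation under arbitrary tuning).** *Suppose that (A₀) and Assumptions 1 and 2 hold. Let $B$ be finite with $0<B\le\|f^*\|_{[\mathcal H]^2}$.*

*(i) Almost surely,*
$$\liminf_{n\to\infty}\ \frac{\inf_{\lambda\in\Lambda_n}\mathcal L(\hat f_\lambda)}{R_{1,n}(B)}\ \ge\ 1 .$$

*(ii) If the noise is homoscedastic and $B=\|f^*\|_{[\mathcal H]^2}$, the ratio tends to $1$ in probability. A deterministic sequence of positive parameters attains the same limit.*

*(iii) Statement (i) holds with $\mathbb E[\mathcal L(\hat f_\lambda)\mid X]$ in place of $\mathcal L(\hat f_\lambda)$, even without Assumption 2(b).*

**Corollary 3.2.** *Under (A₊) and Assumptions 1 and 2 with homoscedastic noise, the limit (1) holds.*

**Remark 3.3.** Part (iii) contains Proposition 2.1. Part (i) applies to all tuning rules on a single event of probability one. Corollary 3.2 is also a converse theorem: the oracle error is $o_{\mathbb P}(n^{-2/(2+\beta)})$ if and only if $f^*=0$, and it is $O_{\mathbb P}(n^{-2/(2+\beta)})$ if and only if $f^*\in[\mathcal H]^2$.

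For aggregation we add one assumption and restrict the parameters to $[\tau_n,\infty)$. For large $n$ this range contains the usual choice $n^{-1/(\alpha+\beta)}$, for each $\alpha\ge1$.

**Assumption 3.** The kernel is bounded, $f^*\in\mathcal H$, and $\mathbb E[\exp(\epsilon^2/M^2)\mid x]\le2$ almost surely for some $M$.

**Theorem 3.4 (Convex aggregation).** *Suppose that (A) and Assumptions 1–3 hold. Statements (i) and (ii) of Theorem 3.1 remain true when the numerator is replaced by*
$$\inf_\pi\ \mathcal L\Big(\int\hat f_\nu\,d\pi(\nu)\Big),$$
*the infimum being over all probability measures on $[\tau_n,\infty)$.*

Within this range of parameters, the theorem covers convex stacking and exponential weights. It also covers Gaussian process posterior means with any hyperprior on the amplitude and the noise level.

For signed weights, the relevant size of $f^*\in\mathcal H$ is
$$B_m^2=\inf\Big\{\sum_i r(\lambda_i)^2\lambda_i^{-2m}a_i^2:\ r\text{ a polynomial},\ \deg r\le m,\ r(0)=1\Big\}.$$
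Since $r(\lambda_i)\to1$, $B_m$ is finite exactly when $f^*\in[\mathcal H]^{2m}$. It is then a distance to a finite-dimensional subspace, so the infimum is attained. Hence $B_m>0$ exactly when the set $\{\lambda_i:a_i\ne0\}$ has more than $m$ elements.

**Theorem 3.5 (Linear aggregation).** *Suppose that (A) and Assumptions 1–3 hold. Fix $m\ge1$ and put*
$$\mathcal L_{m,n}=\inf\Big\{\mathcal L\Big(\sum_{j=1}^mw_j\hat f_{\nu_j}\Big):\ w_j\in\mathbb R,\ \nu_j\ge\tau_n\Big\}.$$

*(i) For finite $B$ with $0<B\le B_m$, almost surely $\liminf_n\mathcal L_{m,n}/R_{m,n}(B)\ge1$.*

*(ii) If the noise is homoscedastic and $0<B_m<\infty$, then $\mathcal L_{m,n}/R_{m,n}(B_m)\to1$ in probability.*

Thus at least $\alpha/2$ ridge fits are needed to reach the minimax rate on $[\mathcal H]^\alpha$, however their parameters and weights are chosen in this class.

### 3.1 Sketch of the proof

The main difficulty is the range of tiny or negative $\lambda$. The realized error is not monotone there, and the operator $A$ that maps noise to predictions has no useful norm bound.

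We therefore apply the contraction $W=(I+\eta AA^*)^{-1/2}$, with $\eta$ small, to the error $\hat f_\lambda-f^*$. This choice is suggested by the Laplace transform of a Gaussian quadratic form. The resulting quadratic form in the noise has norm at most $1/\eta$, and its entries are rational in $\lambda$ of degree polynomial in $n$. A net of polynomial size then covers the whole real line. We obtain a bias–variance lower bound that is uniform in $\lambda$, with additive error $O(\ln n/n)$.

**The bias term.** The damped bias controls the error of KRR on slightly perturbed responses. The normal equation of this perturbed problem shows that the damped bias is at least about $B|\lambda|$, or else bounded away from zero.

**The variance term.** The damped variance is monotone in $AA^*$. We may therefore replace $\lambda$ by $\max(|\lambda|,\delta_n)$, where Hilbert–Schmidt perturbation is accurate and damping costs only a factor $1-O(\eta)$.

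For convex mixtures, Jensen's inequality produces a single ridge parameter that is asymptotically no worse in both terms. For signed combinations, we show that a small error forces all $m$ parameters to be $O(n^{-1/(2m+\beta)})$, and we compare with their geometric mean.

## 4 Examples

Li, Zhang & Lin (2023a) simulate the kernel $\min(x,x')$ with uniform design on $[0,1]$, $f^*=e_2$ and Gaussian noise with $\sigma=0.2$. Here $\beta=1/2$, $c_*=\pi^{-2}$ and $\|f^*\|_{[\mathcal H]^2}=9\pi^2/4$. Corollary 3.2 gives
$$n^{4/5}\inf_{\lambda\in\Lambda_n}\mathcal L(\hat f_\lambda)\ \xrightarrow{\ \mathbb P\ }\ 5\cdot2^{-16/5}\sigma^{8/5}(9\pi^2/4)^{2/5}\approx0.143 .$$
The best convex mixture has the same limit.

Theorem 3.1 also covers spectra outside (A). If $\ln(1/\lambda_i)\sim a\,i^{1/d}$ with $a>0$ and $d>1$, then $\mathcal V_1(\lambda)\sim(a^{-1}\ln(1/\lambda))^d$. In the setting of part (ii), the oracle error is then $(1+o_{\mathbb P}(1))\,\sigma^2(\ln n)^d/((2a)^dn)$.

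## 5 Conclusion

Saturation is a property of the entire realized regularization path of KRR. Neither data-driven tuning nor convex aggregation improves the leading term, and $m$ fits with signed weights move the saturation level from $\alpha=2$ to exactly $\alpha=2m$. We have not treated exponentially decaying spectra, or aggregates that use parameters below $\tau_n$.

## A Basic facts in RKHS

### A.1 Sampling operators and filters

Let $S_Xf=n^{-1/2}(f(x_i))_{i\le n}$, so that $T_X=S_X^*S_X$. For $f\in\mathcal H$ we have $\langle f,e_i\rangle_{L^2}=\lambda_i\langle f,e_i\rangle_{\mathcal H}$. When $f^*\in\mathcal H$ we use its representative $\sum_ia_ie_i$.

A *filter* is a real function $\varphi$ defined at the positive eigenvalues of $T_X$. We let $\varphi(T_X)$ vanish on $\ker T_X$ and put
$$\hat f_\varphi=\varphi(T_X)g_Z,\qquad\chi(t)=t\varphi(t),\qquad\psi=1-\chi,\qquad A=S\varphi(T_X)S_X^*:\mathbb R^n\to L^2,$$
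with $\chi(0)=0$. Then
$$AA^*=S\,\varphi(T_X)^2T_X\,S^*.\tag{5}$$
A filter has *degree at most $p$* if $\varphi=q/P$, where $q,P$ are real polynomials of degree at most $p$ and $P$ does not vanish at any positive eigenvalue of $T_X$. Every estimator in (2) has a filter of degree at most one.

### A.2 The benchmark

**Lemma A.1.** *We have $R_{m,n}(B)\to0$, and $R_{m,n}(B')\ge(B'/B)^2R_{m,n}(B)$ for $B'\le B$. Under (A₀), $\delta_n^2=o(R_{1,n}(B))$. Under (A), $R_{m,n}(B)\asymp n^{-2m/(2m+\beta)}$ and the minimizers in (3) are of order $n^{-1/(2m+\beta)}$. Under (A₊), (4) holds.*

*Proof.* The first two claims follow from (3). Under (A₀), for each $\gamma>0$ we eventually have $\lambda_i\ge e^{-\gamma i}$. Since $\mathcal V_1(\lambda)\ge\frac14\#\{i:\lambda_i\ge\lambda\}$, this gives $\mathcal V_1(\lambda)/\ln(1/\lambda)\to\infty$ as $\lambda\to0$. For each fixed $K$,
$$R_{1,n}(B)\ge\min\{B^2K^2\delta_n^2,\ \sigma^2\mathcal V_1(K\delta_n)/n\}=B^2K^2\delta_n^2$$
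for large $n$. This proves the third claim.

Next,
$$\lambda^\beta\mathcal V_m(\lambda)=\int_0^\infty\chi_{m,1}\big(\lambda_{\lceil z\lambda^{-\beta}\rceil}/\lambda\big)^2dz,\qquad \chi_{m,1}(s)\le\min(1,ms).$$
Under (A₊), dominated convergence gives the limit $c_*^\beta I_m$ as $\lambda\to0$. Under (A), all limit points lie between $c_1^\beta I_m$ and $c_2^\beta I_m$. The remaining claims follow by minimizing $B^2\lambda^{2m}+K\lambda^{-\beta}$, whose minimum is
$$(2m+\beta)(B^2/\beta)^{\beta/(2m+\beta)}\big(K/(2m)\big)^{2m/(2m+\beta)}.\qquad∎$$

By the second claim, it suffices to prove each lower bound for $B$ strictly below $\|f^*\|_{[\mathcal H]^2}$, or strictly below $B_m$. We do so from now on.

## B Proof of the main theorems

### B.1 A damped bias–variance decomposition

Fix $\eta\in(0,1/16)$. We split the response as $y=\bar y+\xi$ so that, for some $M$,
$$\mathbb E[\xi\mid x,\bar y]=0,\qquad\mathbb E[e^{\xi^2/M^2}\mid x,\bar y]\le2,\qquad\mathbb E[\xi^2\mid x]\ge(1-\eta)\sigma^2.\tag{6}$$
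Under Assumption 3 we take $\xi=\epsilon$ and $\bar y=f^*(x)$. Otherwise we take
$$\xi=\big(\epsilon-\mathbb E[\epsilon\mid x,\ |\epsilon|\le M_0]\big)\mathbf 1_{\{|\epsilon|\le M_0\}}$$
with $M_0$ large. Then $|\xi|\le2M_0$. Also $\bar y$ is a function of $(x,\epsilon\mathbf 1_{\{|\epsilon|>M_0\}})$, given which $\xi$ is centered. With $\omega=\omega(M_0)$,
$$\mathbb E[\xi^2\mid x]\ge\sigma^2-\omega-\frac{(\omega/M_0)^2}{1-\omega/M_0^2},$$
so (6) holds for large $M_0$.

From now on $\xi$ also denotes the vector $(\xi_i)_{i\le n}$. Put $\bar g=\frac1n\sum_i\bar y_ik_{x_i}$. For each filter,
$$S\hat f_\varphi-f^*=b+n^{-1/2}A\xi,\qquad b=S\varphi(T_X)\bar g-f^*.$$
Define
$$W=(I+\eta AA^*)^{-1/2},\qquad D=\|Wb\|_{L^2},\qquad V=\|WA\|_{\rm HS}^2,\qquad Q=D^2+\frac{\sigma^2}nV .$$
Note that $\|W\|\le1$ and $\|WA\|^2\le1/\eta$.

**Proposition B.1.** *There are $C$ and $n_0$, depending only on $\eta,M,\sigma$, with the following property. For $n\ge n_0$ and $1\le p\le n$, with probability at least $1-n^{-2}$, all filters of degree at most $p$ satisfy*
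$$\mathcal L(\hat f_\varphi)\ge(1-2\eta)Q-Cp\,\delta_n^2 .$$

*Proof.* Put $G=A^*W^2A$ and $v=\sqrt n\,A^*W^2b$. Since $W$ is a contraction,
$$n\mathcal L(\hat f_\varphi)\ge\xi^\top G\xi+2v^\top\xi+nD^2 .$$
Here $0\preceq G\preceq\eta^{-1}I$, $\operatorname{Tr}G=V$ and $|v|^2\le nD^2/\eta$. It therefore suffices to prove, for all filters and some $\zeta=O(p\ln n)$, that
$$\xi^\top G\xi\ge(1-2\eta)\sigma^2\operatorname{Tr}G-C\zeta,\qquad 2|v^\top\xi|\le\eta^2|v|^2+C\zeta.\tag{7}$$

*A single filter.* Condition on $X$, which fixes $G$. Then $\mathbb E[\xi^\top G\xi\mid X]\ge(1-\eta)\sigma^2\operatorname{Tr}G$ and $\|G\|_{\rm HS}^2\le\eta^{-1}\operatorname{Tr}G$. Lemma D.2 and Young's inequality give the first inequality in (7) with probability at least $1-2e^{-\zeta}$. Conditioning on $X$ and $(\bar y_i)$ fixes $v$, and the second inequality follows in the same way.

Lemma D.2 also gives $|\xi|\le C_0\sqrt n$ with probability at least $1-2e^{-n}$. On this event the second inequality is automatic if $|v|>2C_0\sqrt n/\eta^2$, so we discard such $v$. For $n\ge n_0$, the entries of all the $G$ and of the remaining $v$ lie in $[-n,n]$.

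*Nets.* Regard the $2p+2$ coefficients of $q$ and $P$ as variables. Let $\Pi$ be the product of the values of $P$ at the distinct positive eigenvalues of $T_X$. Then $\Pi$, $\tilde A=\Pi A$ and $\tilde b=\Pi b$ are polynomials of degree at most $n$ in these variables, and
$$G=(\Pi^2I+\eta\tilde A^*\tilde A)^{-1}\tilde A^*\tilde A,\qquad v=\sqrt n\,(\Pi^2I+\eta\tilde A^*\tilde A)^{-1}\tilde A^*\tilde b .$$
By Cramer's rule, each entry is a ratio $F/F_0$ of polynomials of degree at most $2n^2$, with $F_0>0$ whenever $\Pi\ne0$. The signs of $F-jn^{-2}F_0$, for integers $|j|\le n^3$, determine that entry to within $n^{-2}$.

At most $3n^5$ polynomials are involved for $G$, and likewise for $v$. By Lemma D.3 there are at most $e^{Cp\ln n}$ sign vectors. Choosing a representative for each gives entrywise $n^{-2}$-nets of the two families. The net for $G$ depends only on $X$, and the net for $v$ only on $X$ and $(\bar y_i)$.

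Take $\zeta=C'p\ln n$ with $C'$ large, and apply a conditional union bound to each net. On $\{|\xi|\le C_0\sqrt n\}$, passing to a representative changes every term of (7) by $O(1)$. ∎

Put
$$\Delta_n=\|T_X-T\|_{\rm HS}+\|\bar g-S^*f^*\|_{\mathcal H}.$$
By Lemma C.1, almost surely $\Delta_n=o(\delta_n)$. We work on this event. In particular, the spectra of $T$ and $T_X$ eventually lie in $[0,\bar t\,]$, where $\bar t=\lambda_1+1$. In the lemmas below, "large $n$" may depend on $\eta$ and on the sample path, but not on the filter.

### B.2 Lower bound for the bias term

Suppose that $f^*$ lies in the closed span of the $e_i$ and $0<B<\|f^*\|_{[\mathcal H]^2}$. Choose $J$ such that $B':=(\sum_{i\le J}a_i^2/\lambda_i^2)^{1/2}>B$, and set
$$u=\sum_{i\le J}u_ie_i,\qquad u_i=\frac{a_i}{B'\lambda_i}.\tag{8}$$
Then $\|u\|_{L^2}=1$ and $\sum_{i\le J}u_ia_i/\lambda_i=B'$.

**Lemma B.2.** *There is $c_0>0$ such that, for large $n$ and all $\lambda\in\Lambda_n$ with $|\lambda|\ge\delta_n$, the filter $(t+\lambda)^{-1}$ satisfies*
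$$D\ge\min\Big\{c_0,\ \frac{B|\lambda|}{1+2\sqrt\eta}\Big\}.$$

*Proof.* Let $w=\sum_{i\le J}u_i\lambda_i^{-1}e_i$. Then $\langle f,u\rangle_{\mathcal H}=\langle f,w\rangle_{L^2}$ for $f\in\mathcal H$, and $\langle f^*,w\rangle_{L^2}=B'$. Put $c_0=(B'-B)/(2\|w\|_{L^2})$. We may assume $D\le\min\{c_0,B|\lambda|\}$.

Define
$$z=-\eta A^*W^2b,\qquad\tilde f=(T_X+\lambda)^{-1}(\bar g+S_X^*z).$$
Then $|z|\le\sqrt\eta D$. Also $S\tilde f-f^*=b+Az=W^2b$, which has norm at most $D$. The equation defining $\tilde f$ can be written as
$$\lambda\tilde f=S^*(f^*-S\tilde f)+S_X^*z+(\bar g-S^*f^*)+(T-T_X)\tilde f.\tag{9}$$
Taking norms gives $(|\lambda|-\Delta_n)\|\tilde f\|_{\mathcal H}\le2\sqrt{\bar t}\,D+\Delta_n$. Hence $\|\tilde f\|_{\mathcal H}\le1+4B\sqrt{\bar t}$ once $\Delta_n\le\delta_n/2$.

Now take the inner product of (9) with $u$. Since $|S_Xu|^2=\langle T_Xu,u\rangle_{\mathcal H}\to1$, for large $n$ we get
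$$|\lambda|\,|\langle\tilde f,w\rangle_{L^2}|\le(1+2\sqrt\eta)D+C\Delta_n .$$
Here $\langle\tilde f,w\rangle_{L^2}\ge B'-c_0\|w\|_{L^2}=(B'+B)/2$. For large $n$ we also have $C\Delta_n\le(B'-B)|\lambda|/2$, and the claim follows. ∎

### B.3 Lower bound for the variance term

**Lemma B.3.** *Let $\chi_0:[0,\bar t\,]\to[0,1]$ be $L$-Lipschitz, with $\chi_0(0)=0$ and $L\Delta_n\le1$. If $|\chi|\ge\chi_0$ at the positive eigenvalues of $T_X$, then*
$$V\ge(1-3\eta)\sum_i\chi_0(\lambda_i)^2-4/\eta .$$

*Proof.* Let $A_0$ be the operator belonging to the filter $\chi_0(t)/t$. By (5), $AA^*\succeq A_0A_0^*$. The quantity $V$ is the sum of $s/(1+\eta s)$ over the eigenvalues $s$ of $AA^*$. By the min–max principle, it does not increase when $A$ is replaced by $A_0$.

Write $N^2=\sum_i\chi_0(\lambda_i)^2$. Lemma C.2 gives $\|A_0\|^2\le2$ and $\|A_0\|_{\rm HS}\ge(N-2)_+$. Hence $V\ge(N-2)_+^2/(1+2\eta)$. Finally, $(N-2)_+^2\ge(1-\eta)N^2-4/\eta$. ∎

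### B.4 Proof of Theorem 3.1 and Corollary 3.2

If $f^*$ is outside the closed span of the $e_i$, then $\mathcal L$ is bounded away from zero on $\mathcal H$, and (i) and (iii) are immediate. Assume otherwise.

For $\lambda\in\Lambda_n$ put $\bar\lambda=\max(|\lambda|,\delta_n)$. Then $|t/(t+\lambda)|\ge\chi_{1,\bar\lambda}(t)$, and $\chi_{1,\bar\lambda}$ is $\delta_n^{-1}$-Lipschitz. By Lemmas B.2 and B.3, for large $n$ and every $\lambda\in\Lambda_n$, either $Q\ge c_0^2$ or
$$Q\ge(1-4\sqrt\eta)\Big(B^2\bar\lambda^2+\frac{\sigma^2}n\mathcal V_1(\bar\lambda)\Big)-B^2\delta_n^2-\frac{4\sigma^2}{\eta n}.\tag{10}$$
The term $B^2\delta_n^2$ accounts for the case $|\lambda|<\delta_n$. Lemma A.1 now yields
$$\liminf_n\ \inf_{\lambda\in\Lambda_n}Q/R_{1,n}(B)\ge1-4\sqrt\eta.\tag{11}$$

(i) Combine (11) with Proposition B.1 for $p=1$ and the Borel–Cantelli lemma. Then let $\eta\to0$ along a sequence.

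(iii) The proof of (11) used only $\Delta_n=o(\delta_n)$, which also holds for $\bar y=f^*(x)$. With that choice, Assumption 2(a) gives
$$\mathbb E[\mathcal L(\hat f_\lambda)\mid X]\ge\|b\|_{L^2}^2+\frac{\sigma^2}n\|A\|_{\rm HS}^2\ge Q .$$

(ii) Let $\lambda(n)$ be the maximum of $\delta_n$ and a minimizer in (3). It tends to zero, and its value in (3) is at most $R_{1,n}(B)+B^2\delta_n^2=(1+o(1))R_{1,n}(B)$. Apply Lemma C.4 with $m=1$ and $r=1$, and combine it with (i).

For Corollary 3.2, use (ii) and (4) when the norm is positive and finite. When it is infinite, use (i) with $B\to\infty$. When $f^*=0$, the infimum is zero, as we see by letting $\lambda\to\infty$. ∎

### B.5 Proof of Theorem 3.4

The upper bound follows from Theorem 3.1(ii), because $\lambda(n)\ge\delta_n\ge\tau_n$. We prove the lower bound. The filter of a mixture is $\varphi(t)=\int(t+\nu)^{-1}d\pi(\nu)$.

**Step 1: reduction to few atoms.** Move the mass of $(n^2,\infty)$ to the point $n^2$. Cover $[\tau_n,n^2]$ by the $O(\ln n)$ intervals $[2^j\tau_n,2^{j+1}\tau_n)$. On such an interval with midpoint $c$,
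$$\frac1{t+\nu}=\sum_{l\ge0}\frac{(c-\nu)^l}{(t+c)^{l+1}},\qquad\frac{|c-\nu|}{t+c}\le\frac13\qquad(t\ge0).$$
Let $N=\lceil3\ln n\rceil$. By Carathéodory's theorem, the restriction of $\pi$ to the interval has the same moments of orders $0,\dots,N-1$ as some positive measure with at most $N+1$ atoms in its closure.

These replacements change $\varphi$ by $O(n^{-2}+3^{-N}/\tau_n)=O(n^{-2})$, uniformly in $t\ge0$ and $\pi$. Since $\|g_Z\|_{\mathcal H}=O(1)$ almost surely, the estimator changes by $O(n^{-2})$ in $L^2$. The new filter has degree $O(\ln^2n)$, so the additive error in Proposition B.1 is $O(\ln^3n/n)=o(R_{1,n}(B))$. It remains to bound $Q$ from below for all mixtures.

**Step 2: comparison with one ridge filter.** Take $u$ from (8) and put $t_0=\lambda_J$. Define $\gamma\in(0,1)$ and $\lambda>0$ by
$$\gamma=\chi(t_0)=\frac{t_0}{t_0+\lambda}.$$
With $s=\nu/(t_0+\nu)$, we have $\nu/(t+\nu)=t_0s/(t+(t_0-t)s)$. For $0<t\le t_0$ this is concave in $s$, so Jensen's inequality gives $\psi(t)\le\lambda/(t+\lambda)$. For $t\ge t_0$ we have $\chi(t)\ge\gamma$. Hence
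$$\chi\ge\gamma\,\chi_{1,\lambda}\quad\text{on }[0,\infty).\tag{12}$$

The function $F(t)=t\psi(t)=\int\frac{t\nu}{t+\nu}d\pi(\nu)$ is increasing and $1$-Lipschitz, and $F(t_0)=\gamma\lambda=(1-\gamma)t_0$. Here $b=-S\psi(T_X)f^*$ with $0\le\psi\le1$. By Lemma D.5, uniformly in $\pi$,
$$-\langle b,u\rangle_{L^2}=\langle f^*,\psi(T_X)Tu\rangle_{\mathcal H}=\langle f^*,F(T)u\rangle_{\mathcal H}+O(\Delta_n)=\sum_{i\le J}\frac{u_ia_i}{\lambda_i}F(\lambda_i)+O(\Delta_n).$$
Since $u_ia_i\ge0$, the sum is at least $B'F(t_0)$. Lemma C.3(i) applies with $K=1$ and gives
$$(1+2\sqrt\eta)D\ge B'\gamma\lambda-C\Delta_n.\tag{13}$$

If $\gamma<1-\eta$, then $\gamma\lambda>\eta t_0$, so $D$ is bounded below by a positive constant for large $n$.

If $\gamma\ge1-\eta$, put $\bar\lambda=\max(\lambda,\delta_n)$. By (12), Lemma B.3 applies with $\chi_0=(1-\eta)\chi_{1,\bar\lambda}$. By (13), for large $n$ we have $D\ge(1-\eta)B\lambda/(1+2\sqrt\eta)$ whenever $\lambda\ge\delta_n$. Thus (10) holds with an extra factor $(1-\eta)^2$ in its leading term, and we conclude as in Section B.4. ∎

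### B.6 Proof of Theorem 3.5

The filter of $\sum_jw_j\hat f_{\nu_j}$ has the form
$$\varphi=\frac qP,\qquad P(t)=\prod_{j=1}^m\frac{t+\nu_j}{1+\nu_j},\qquad\deg q\le m-1 .$$
Thus $\psi=r/P$, where $r=P-tq$ has degree at most $m$ and $r(0)=P(0)$. We have $\|P\|=1$, and each factor of $P(t)$ lies between $\min(t,1)$ and $\max(t,1)$.

Put $h=n^{-1/(2m+\beta)}$, so that $\Delta_n=o(h^m)$. In this subsection the constants $c,C$ do not depend on $\eta$. By Proposition B.1, part (i) follows if we show, for all small $\eta$, that
$$\liminf_n\ \inf_{w,\nu}\ Q/R_{m,n}(B)\ge1-C\sqrt\eta .$$
It suffices to consider a subsequence of sample sizes, with one filter for each, along which $Q\le R_{m,n}(B)$ and the ratio converges. Along it,
$$D\le Ch^m,\qquad V\le Ch^{-\beta}.\tag{14}$$

**Step 1: the filter is controlled near zero.** Let $s_n=C_1\tau_n$ be as in Lemma C.1. Let $E$ be the spectral projection of $T_X$ onto the eigenvalues $t\ge2s_n$ with $|\chi(t)|\ge1/2$. That lemma gives $T\succeq(T_X-s_n)/2$, hence $ETE\succeq T_XE/4$. By (5), $AA^*\succeq\frac14ST_X^{-1}ES^*$. The latter operator has the same nonzero eigenvalues as
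$$\tfrac14ET_X^{-1/2}TT_X^{-1/2}E\succeq\tfrac1{16}E .$$
Therefore $\operatorname{rank}E\le17V\le Ch^{-\beta}$.

By Lemma C.1 and the min–max principle, the $j$th eigenvalue of $T_X$ lies in $[\lambda_j/4,3\lambda_j]$ whenever $\lambda_j\ge2s_n$. By (A), there is thus a constant $\theta\ge2$ such that $[s,\theta s]$ contains at least $cs^{-\beta}$ eigenvalues of $T_X$, with multiplicity, for $2s_n\le s\le h$ and large $n$. Comparing with the rank bound, we find $c_3\in(0,1)$ such that
$$[s,\theta s]\text{ contains a point where }|\chi|<\tfrac12,\qquad\text{for all }s\in[2s_n,c_3h].\tag{15}$$

Put $h'=c_3\theta^{-2m}h$ and let $s\in[2s_n,h']$. Use (15) to choose such points $t_l\in[\theta^{2l}s,\theta^{2l+1}s]$ for $0\le l<m$. They are at least $s$ apart, and $|q(t_l)|\le P(t_l)/t_l\le CP(s)/s$. Lagrange interpolation gives
$$|q(t)|\le CP(s)/s\qquad(0\le t\le s).$$
Taking $t=s$ shows $|\chi|\le C$ on $[2s_n,h']$. Taking $s=2s_n$, and using $P(2s_n)/P(0)\le(1+2C_1)^m$, shows $|\chi(t)|\le Ct/(2s_n)$ on $[0,2s_n]$. On $[h',\bar t\,]$ we have $|\psi|\le C\|r\|h^{-m}$. With $K=1+\|r\|h^{-m}$, these bounds combine to
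$$|\chi(t)|\le CK\min(1,t/\tau_n)\qquad(0\le t\le\bar t\,).\tag{16}$$

**Step 2: $K$ is bounded.** Since $B_m>0$, we can fix $m+1$ indices $i$ with $a_i\ne0$ and distinct $\lambda_i$. At these indices, Lemma C.3 with (14) and (16) gives
$$|r(\lambda_i)|\le C(1+K\sqrt\eta)h^m+CK\Delta_n .$$
By interpolation the same bound holds for $\|r\|$. Hence $K\le C+CK(\sqrt\eta+\Delta_nh^{-m})$. For small $\eta$ and large $n$ we conclude that $K\le C$, that is, $\|r\|\le Ch^m$.

**Step 3: locating the parameters.** By (15) there is $s\in[c_3h,\theta c_3h]$ with $\psi(s)>1/2$. Thus
$$s^m\le P(s)\le2r(s)\le Ch^m .$$
Each factor of $P(s)$ is at least $s$, so each is at most $Ch$. Hence $\nu_j\le Ch$ for all $j$ and large $n$. Moreover $P(0)=r(0)\ge r(s)-s\|r\|\ge ch^m$.

It follows that $\lambda:=(\prod_j\nu_j)^{1/m}\asymp h$ and
$$\psi(t)=\frac{r_n(t)}{\prod_j(1+t/\nu_j)},\qquad r_n:=\frac r{r(0)},\qquad\|r_n\|\le C .$$
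Passing to a further subsequence, we may assume $r_n\to r_\infty$, where $\deg r_\infty\le m$ and $r_\infty(0)=1$.

**Step 4: the two terms.** For each fixed $i$, Lemma C.3(ii) gives
$$-\langle b,e_i\rangle_{L^2}=\psi(\lambda_i)a_i+O(\Delta_n)=\lambda^m\big(r_\infty(\lambda_i)\lambda_i^{-m}a_i+o(1)\big).$$
The sequence $(r_\infty(\lambda_i)\lambda_i^{-m}a_i)_i$ has $\ell^2$ norm at least $B_m>B$. So some fixed finite combination $u$ of the $e_i$, with $\|u\|_{L^2}=1$, eventually satisfies $|\langle b,u\rangle_{L^2}|\ge B\lambda^m$. Lemma C.3(i) yields
$$D\ge B\lambda^m/(1+C\sqrt\eta).$$

Convexity of $z\mapsto\ln(1+te^z)$ gives $\prod_j(1+t/\nu_j)\ge(1+t/\lambda)^m$. On $[0,\bar t\,]$ we also have $|r_n(t)|\le1+Ct$ and $t(1+t/\lambda)^{-m}\le\lambda\chi_{m,\lambda}(t)$. Therefore $\chi\ge(1-C\lambda)\chi_{m,\lambda}$. The function on the right is $(m/\lambda)$-Lipschitz, so Lemma B.3 gives
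$$V\ge(1-3\eta-o(1))\mathcal V_m(\lambda).$$
Together these bounds give $Q\ge(1-C\sqrt\eta-o(1))R_{m,n}(B)$, which proves (i).

**The upper bound.** Let $r$ now be a polynomial attaining $B_m$, and let $\lambda$ minimize (3) with $B=B_m$. By Lemma A.1, $\lambda\ge\delta_n$ for large $n$. For distinct $\nu_j\ge\lambda$, partial fractions show that $r(t)/\prod_j(1+t/\nu_j)$ is the function $\psi$ of some combination $\sum_jw_j\hat f_{\nu_j}$. Letting $\nu_j\to\lambda$, we see that $\mathcal L_{m,n}$ is at most the error of the filter in Lemma C.4. That lemma and (i) prove (ii). ∎

## C Approximation Lemmas

### C.1 Concentration results

**Lemma C.1.** *Under Assumption 1, $\Delta_n=o(\delta_n)$ almost surely, both for the splitting (6) and for $\bar y=f^*(x)$. Also $\|T_X-T\|_{\rm HS}=O_{\mathbb P}(n^{-1/2})$. If $k$ is bounded, there is $C_1\ge1$ such that, with $s_n=C_1\tau_n$, almost surely for large $n$,*
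$$\tfrac12(T+s_n)\preceq T_X+s_n\preceq2(T+s_n).$$

*Proof.* The variables $k_x\otimes k_x$ and $\bar yk_x$ have means $T$ and $S^*f^*$. Their second moments are $\mathbb E\,k(x,x)^2$ and, by conditional Jensen, at most $\mathbb E[y^2k(x,x)]$. Lemma D.1 and Chebyshev's inequality give the first two claims.

For the last claim, apply Lemma D.4 with $s=s_n$, $\delta=n^{-2}$ and $C_1=\max(1,64\kappa^2)$. The trace there is at most $\kappa^2/s_n$, so $v\le1/16$ for large $n$, and the bound is below $1/2$. Conclude by Borel–Cantelli. ∎

### C.2 Norm control of the noise operator

**Lemma C.2.** *Suppose the spectrum of $T_X$ lies in $[0,\bar t\,]$. Let $\chi$ be $L$-Lipschitz there, with $\chi(0)=0$ and $|\chi|\le K$. Then*
$$\|A\|^2\le K(K+L\Delta_n),\qquad\big|\,\|A\|_{\rm HS}-\|\chi(T)\|_{\rm HS}\big|\le2L\Delta_n .$$

*Proof.* We have $|\varphi|\le L$. Substituting $T=T_X+(T-T_X)$ in $A^*A=S_X\varphi(T_X)T\varphi(T_X)S_X^*$ gives
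$$\|A\|^2\le K^2+\Delta_n\sup_tt\varphi(t)^2\le K^2+KL\Delta_n .$$
With $N=\|\chi(T_X)\|_{\rm HS}$, the same substitution gives
$$\big|\|A\|_{\rm HS}^2-N^2\big|=\big|\operatorname{Tr}[(T-T_X)\varphi(T_X)\chi(T_X)]\big|\le L\Delta_nN .$$
So $|\|A\|_{\rm HS}-N|\le L\Delta_n$. Lemma D.5 gives $|N-\|\chi(T)\|_{\rm HS}|\le L\Delta_n$. ∎

### C.3 Approximation of the bias

**Lemma C.3.** *Let $f^*\in\mathcal H$ and $\bar y=f^*(x)$, so that $b=-S\psi(T_X)f^*$. The following hold for large $n$.*

*(i) Fix a finite combination $u$ of the $e_i$ with $\|u\|_{L^2}=1$. For all $K$ and all filters with $|\chi(t)|\le K\min(1,t/\tau_n)$ on $[0,\bar t\,]$,*
$$|\langle b,u\rangle_{L^2}|\le(1+2K\sqrt\eta)D .$$

*(ii) Fix $i$ and $m$. If $\psi=r/P$, where $r,P$ have degree at most $m$ and $P>0$ on $[0,\bar t\,]$, then*
$$|P(\lambda_i)\langle b,e_i\rangle_{L^2}+r(\lambda_i)a_i|\le C\Big(\|P\|\sup_{[0,\bar t\,]}|\psi|+\|r\|\Big)\Delta_n .$$

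*Proof.* (i) We have
$$A^*Su=S_X\chi(T_X)u+S_X\varphi(T_X)(T-T_X)u,\qquad \sqrt t\,|\varphi(t)|\le K/\delta_n .$$
Hence $|A^*Su|\le K(|S_Xu|+\|u\|_{\mathcal H}\Delta_n/\delta_n)\le2K$ for large $n$. Now use
$$|\langle b,u\rangle_{L^2}|\le D\,\|W^{-1}Su\|_{L^2}=D\,(1+\eta|A^*Su|^2)^{1/2}.$$

(ii) Since $P\psi=r$,
$$\langle\psi(T_X)f^*,P(T_X)Te_i\rangle_{\mathcal H}=\langle f^*,r(T_X)Te_i\rangle_{\mathcal H}.$$
Replace $P(T_X)$ by $P(T)$ and $r(T_X)$ by $r(T)$. By Lemma D.5, these operators change by at most $C\|P\|\Delta_n$ and $C\|r\|\Delta_n$. The two sides become $-P(\lambda_i)\langle b,e_i\rangle_{L^2}$ and $r(\lambda_i)a_i$. ∎

### C.4 The matching upper bound

**Lemma C.4.** *Suppose Assumptions 1 and 2 hold with homoscedastic noise, and $f^*\in[\mathcal H]^{2m}$. Fix a polynomial $r$ with $\deg r\le m$ and $r(0)=1$. Let $\lambda=\lambda(n)\to0$ be deterministic with $\lambda\ge\delta_n$. The filter with $\psi(t)=r(t)(1+t/\lambda)^{-m}$ satisfies*
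$$\mathcal L(\hat f_\varphi)\le(1+o_{\mathbb P}(1))\Big(\lambda^{2m}\sum_ir(\lambda_i)^2\lambda_i^{-2m}a_i^2+\frac{\sigma^2}n\mathcal V_m(\lambda)\Big).$$

*Proof.* Expanding $r$ around $-\lambda$ gives $\psi(t)=\sum_{l=0}^md_l(1+t/\lambda)^{-l}$, where $\sum_ld_l=1$ and $d_l=O(\lambda)$ for $l<m$. So $\chi=\sum_{l\ge1}d_l\chi_{l,\lambda}$. This function is $O(1/\lambda)$-Lipschitz and equals $(1+O(\lambda))\chi_{m,\lambda}$ uniformly. By Lemma C.2, almost surely
$$\|A\|=O(1),\qquad\|A\|_{\rm HS}^2\sim\mathcal V_m(\lambda)\to\infty.\tag{17}$$
The error is $b_0+n^{-1/2}A\epsilon$, where $b_0=-S\psi(T_X)f^*$ and $\epsilon=(\epsilon_i)_{i\le n}$.

*Bias.* Put $U=\lambda(T_X+\lambda)^{-1}$ and $U_0=\lambda(T+\lambda)^{-1}$. They are contractions, and $U-U_0=\lambda^{-1}U(T-T_X)U_0$. For large $n$ we have $T\preceq T_X+\lambda$, so $\|T^{1/2}U\|$ and $\|U_0T^{1/2}\|$ are at most $\sqrt\lambda$. Telescoping gives
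$$\|T^{1/2}(U^l-U_0^l)T^{1/2}\|\le l\,\|T_X-T\| .$$
Since $f^*\in[\mathcal H]^2$, it lies in $T^{1/2}\mathcal H$. Therefore
$$\|b_0\|_{L^2}\le\|\psi(T)f^*\|_{L^2}+O_{\mathbb P}(n^{-1/2})\le\lambda^m\Big(\sum_ir(\lambda_i)^2\lambda_i^{-2m}a_i^2\Big)^{1/2}+O_{\mathbb P}(n^{-1/2}).$$
The last term is negligible because $\mathcal V_m(\lambda)\to\infty$.

*Cross term.* Given $X$, the variable $n^{-1/2}\langle b_0,A\epsilon\rangle_{L^2}$ is centered with variance at most $\sigma^2\|A\|^2\|b_0\|_{L^2}^2/n$. By (17) it is $o_{\mathbb P}(\|b_0\|_{L^2}^2+\mathcal V_m(\lambda)/n)$.

*Noise.* Use the splitting (6). By orthogonality, $\mathbb E[\xi^2\mid x]\le\sigma^2$ and $\mathbb E[(\epsilon-\xi)^2\mid x]\le\eta\sigma^2$. Lemma D.2 and (17) give
$$\|A\xi\|_{L^2}^2\le(1+o_{\mathbb P}(1))\sigma^2\|A\|_{\rm HS}^2 .$$
Markov's inequality gives $\|A(\epsilon-\xi)\|_{L^2}^2\le\sqrt\eta\,\sigma^2\|A\|_{\rm HS}^2$ with probability at least $1-\sqrt\eta$. Since $\eta$ is arbitrary, $\|A\epsilon\|_{L^2}^2\le(1+o_{\mathbb P}(1))\sigma^2\mathcal V_m(\lambda)$. ∎

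## D Auxiliary Results

**Lemma D.1** (Law of the iterated logarithm; Ledoux & Talagrand, 1991, Chapter 8). *If $Z_i$ are i.i.d. centered variables in a separable Hilbert space and $\mathbb E\|Z_1\|^2<\infty$, then $\|\sum_{i\le n}Z_i\|=O(\sqrt{n\ln\ln n})$ almost surely.*

**Lemma D.2** (Hoeffding and Hanson–Wright; Vershynin, 2018, Theorems 2.6.3 and 6.2.1). *Let $\xi$ have independent centered coordinates with $\mathbb E\,e^{\xi_i^2/M^2}\le2$. For a fixed vector $v$, a fixed matrix $G$ and $\zeta>0$, each of the following holds with probability at least $1-2e^{-\zeta}$, with an absolute constant $C$:*
$$|v^\top\xi|\le CM|v|\sqrt\zeta,\qquad|\xi^\top G\xi-\mathbb E\,\xi^\top G\xi|\le CM^2\big(\|G\|_{\rm HS}\sqrt\zeta+\|G\|\zeta\big).$$

**Lemma D.3** (Sign patterns; Matoušek, 2002, Theorem 6.2.1). *For $s\ge N\ge2$, any $s$ real polynomials of degree at most $d$ in $N$ variables realize at most $(50ds/N)^N$ sign vectors in $\{-,0,+\}^s$.*

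**Lemma D.4** (Operator Bernstein inequality; Lin & Cevher, 2020, Lemma 16). *If $k(x,x)\le\kappa^2$, $s>0$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*
$$\|(T+s)^{-1/2}(T_X-T)(T+s)^{-1/2}\|\le\tfrac43v+\sqrt{2v},\qquad v=\frac{\kappa^2}{sn}\ln\frac{4(\lambda_1+s)\operatorname{Tr}[T(T+s)^{-1}]}{\delta\lambda_1}.$$
This form is Lemma C.3 of Li, Zhang & Lin (2023a), whose proof uses only boundedness of the kernel.

The last fact is classical, and we include its short proof.

**Lemma D.5.** *Let $T_1,T_2$ be compact self-adjoint operators on a separable Hilbert space. If $F$ is $L$-Lipschitz on an interval containing their spectra, then $\|F(T_1)-F(T_2)\|_{\rm HS}\le L\|T_1-T_2\|_{\rm HS}$.*

*Proof.* Take orthonormal eigenbases $(u_i)$ and $(v_j)$ with eigenvalues $s_i$ and $t_j$. The square of the left side is $\sum_{i,j}(F(s_i)-F(t_j))^2\langle u_i,v_j\rangle^2$. Compare it termwise with the same sum for the identity function. ∎
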